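# Polynomial Sample Complexity of Biased Pole Estimation for MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many trajectories are needed to locate, to a fixed accuracy $\epsilon$, the $n$ real poles of a linear system with $p$ inputs and $m$ outputs. For unbiased estimators, the sample size is known to be superpolynomial in $\kappa=n/(pm)$. We show that biased estimators can succeed with polynomially many trajectories of length $\mathcal O(\log n)$, and we determine the exponents exactly. Let $\gamma(r)=\pi/(2\arctan r)-2$. For the most favorable input and output matrices, the exponent of $\kappa$ is $\gamma(\epsilon)$ in the matching distance and $\gamma(2\epsilon)$ in the Hausdorff distance. For random input and output matrices, the Hausdorff exponent is $\gamma(2\epsilon)/2$. The upper bounds need no separation between the poles. The lower bounds hold for every estimator, trajectory length and feedback law.

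**Index Terms.** System identification, pole estimation, biased estimator, minimax sample complexity, Hausdorff distance.

## I. Introduction

The poles of a Linear Time-Invariant (LTI) system determine its time constants, and estimating them from noisy data is a basic task in control and signal processing. Finite sample results suggest that this task is intractable for systems of high order.

For *specific algorithms*, Oymak and Ozay [2] bound the error of the Ho-Kalman algorithm in terms of the smallest singular value of a Hankel matrix. Sun, Li and Mo [1] show that, for real poles, this singular value is superpolynomially small in $\max\{n/m,n/p\}$. Sun and Wang [3] bound the Hausdorff error of the resulting poles, with a sample requirement that is again superpolynomial.

For *general estimators*, Bakshi et al. [4] give a lower bound for realizing a nearly unobservable or nearly uncontrollable system. Li et al. [5] show that exponentially many samples are needed to distinguish a system from an approximant with other poles and fitted residues. The result closest to ours is the Cramér–Rao analysis in [1]. Even when $B$ and $C$ are known, it shows that unbiased pole estimation at constant accuracy needs a sample size superpolynomial in $\kappa=n/(pm)$. It also covers estimators whose mean has a Jacobian bounded from below.

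A related field is the recovery of a measure from its moments. The Wasserstein-1 bounds of [6], [7] do not depend on the number of atoms, but at fixed accuracy that distance does not register the loss of one pole out of $n$. The moment comparison bounds of [8], [9] use at least as many moments as atoms. Anari et al. [10] approximate the *largest* root of a real-rooted polynomial from $\mathcal O(\log n)$ exact power sums and give nearly matching lower bounds. The Lanczos method with a random start has a similar guarantee [11].

We ask how much of the limit in [1] is the price of unbiasedness. At fixed accuracy, how many trajectories does the best estimator need to locate the whole spectrum? Our contributions are the following.

1. We give two estimators with polynomial sample complexity. They cover positive residues, random $B$ and $C$, and any $B$ and $C$ after a small random perturbation.
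2. We prove a lower bound that holds for every $B$, $C$ and every estimator, and a second one for random $B$ and $C$.
3. We show that the bounds have the same exponents, which are given by
$$\gamma(r)\triangleq\frac{\pi}{2\arctan r}-2 .$$

Polynomial filters are standard [10], [11], as is the role of harmonic measure in analytic continuation [12]. Our lower bounds use the Carleman–Goluzin–Krylov formula [13] and a reweighting lemma of Cohen et al. [14]. To our knowledge, the exact exponents and the lower bounds are new.

Section II formulates the problem and analyzes the estimators. Section III gives the lower bounds, Section IV compares the two, and Section V concludes. Proofs are in the Appendix.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. We write $\langle X,Y\rangle={\rm tr}(X^\top Y)$, and $\|g\|_{\mathbb D}=\max_{|z|\le1}|g(z)|$ for a polynomial $g$. Throughout, $\epsilon\in(0,2/5]$ and $\zeta>0$ are fixed. The symbol $\mathcal C$ denotes a large constant that depends only on $\epsilon$ and $\zeta$ (or on $r$ and $\zeta$) and may change between occurrences.

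## II. Finite Sample Analysis of Two Biased Estimators

### A. Problem Formulation

We use the model of [1]:
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+v_k,\qquad A={\rm diag}(\lambda_1,\dots,\lambda_n).\tag{1}$$
Let $c_i$ be the $i$-th column of $C$ and $b_i^\top$ the $i$-th row of $B$. The residues are $R_i=c_ib_i^\top$, and the Markov parameters are $H_s=\sum_iR_i\lambda_i^s$.

**Assumption 1.**

1. The poles are distinct and lie in $[-1,1]$, and $n\ge\max\{3,pm\}$.
2. The residues are nonzero, and the entries of $B$ and $C$ lie in $[-1,1]$.
3. There are $N\ge1$ trajectories of length $K$. Each starts at $x_0=0$ and has input energy at most $1$. Inputs may depend on earlier data.
4. The noise vectors are i.i.d. $\mathcal N(0,I_m)$.

The *matching distance* is $d_{\rm M}(\lambda,\lambda')=\max_i|\lambda_{(i)}-\lambda'_{(i)}|$, where both vectors are sorted. The *Hausdorff distance* $d_{\rm H}$ compares spectra as sets, and it is the error measure in the experiments of [1]. For $d_{\rm H}$, an estimate may be any nonempty finite set.

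An input law and an estimator are *$\epsilon$-accurate* if, for every $\lambda$, the error is at most $\epsilon$ with probability at least $0.9$. When $B$ and $C$ are random, $\lambda$ is fixed first and the probability includes their draw.

**Remark 1.** Some condition on the residues is necessary. If $R_1=-R_2$, two nearly equal poles are nearly invisible wherever they lie, and no finite $N$ is enough.

We consider two conditions. In the *random model*, the entries of $B$ and $C$ are i.i.d. uniform on $[-1,1]$.

A *positive readout of load $D$* is a known family of matrices $X_j$, each with absolute entry sum at most $\chi$, such that the numbers $a_{ji}=\langle X_j,R_i\rangle$ satisfy
$$a_{ji}\ge0,\qquad \max_j a_{ji}\ge1\ \text{ for all }i,\qquad \sum_i a_{ji}\le D\ \text{ for all }j.$$
The readout is *uniform* if, for each $i$, one $a_{ji}$ equals $1$ and the others vanish.

For example, every system with $C=B^\top$ has a positive readout consisting of a multiple of the identity. The *decoupled system*, whose residues cycle through the $pm$ matrix units, has a uniform readout with $D=\lceil\kappa\rceil$ and $\chi=1$. For $p=m=1$, its impulse response is $\sum_i\lambda_i^s$.

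Both estimators use the following filters.

**Lemma 1.** Let $0<r\le4/5$. There is $\eta\in(0,r/5)$, depending only on $r$ and $\zeta$, with the following property. For all $D\ge2$ and $x\in[-1,1]$, there is a real polynomial $f_x$ of degree at most $\mathcal C\log D$ such that
$$\|f_x\|_{\mathbb D}^2\le\mathcal C D^{\gamma(r)+\zeta}$$
and, for $t\in[-1,1]$,
$$f_x(t)\ge0,\qquad f_x(t)\ge1\ \text{ if }|t-x|\le\eta,\qquad f_x(t)\le 1/D\ \text{ if }|t-x|\ge r-3\eta .$$

### B. Estimation in the Hausdorff Distance

Thresholding the filter outputs would give an error of about $r$. The estimator below achieves $r/2$. It finds a point very close to some pole in each occupied window, and then reports two points on either side of it.

Its parameters are numbers $D,\Gamma\ge1$ and a seminorm $\|\cdot\|_*$ on $m\times p$ matrices.

**Step 1:** Apply a unit impulse to each input in $\lfloor N/p\rfloor$ trajectories, and average to obtain $\widehat H_0,\dots,\widehat H_{K-1}$. For $g(z)=\sum_{s<K}g_sz^s$, put
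$$\widehat Y(g)=\sum_sg_s\widehat H_s,\qquad Y(g)=\sum_ig(\lambda_i)R_i .$$
By Parseval's identity, the entries of $\widehat Y(g)-Y(g)$ are centered Gaussians with variance at most
$$\|g\|_{\mathbb D}^2/\lfloor N/p\rfloor.\tag{2}$$

**Step 2:** Take $\eta$ and $f_x$ from Lemma 1, with $r=2\epsilon$ and $2D$ in place of $D$. Let $S$ be the least positive integer with $32\sqrt S\,\Gamma^2e^{-S\eta^2/4}\le1$. Set
$$\theta=\frac1{8\Gamma\sqrt S},\qquad q_y(z)=\Big(1-\frac{(z-y)^2}4\Big)^S .$$

**Step 3:** Let $\mathcal X$ be an $\eta$-net of $[-1,1]$ with at most $2/\eta$ points. For $x\in\mathcal X$, let $\mathcal Y_x$ be an $S^{-1/2}$-net of $\{t\in[-1,1]:|t-x|\le2\epsilon-3\eta\}$ with at most $2\sqrt S$ points. Choose $y(x)\in\mathcal Y_x$ to maximize $\|\widehat Y(f_xq_y)\|_*$, and keep it if the maximum is at least $\theta$.

**Step 4:** Output $y(x)\pm(\epsilon-\eta)$ for every kept $y(x)$, or $\{0\}$ if none is kept.

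Let $\mathcal T$ be the set of the polynomials $f_xq_y$. It is deterministic and has at most $\mathcal C\sqrt{\log(2\Gamma)}$ elements.

**Lemma 2.** Suppose that $\|\cdot\|_*\le\chi\|\cdot\|_{\max}$ with $\chi\ge1$. Let $\|\cdot\|_\sharp$ be a norm on $\mathbb R^n$ that is monotone in the absolute values of the coordinates, at least $1$ on each coordinate vector, and at most $D$ on the all-ones vector. Suppose that
$$\Gamma^{-1}\|g(\lambda)\|_\sharp\le\|Y(g)\|_*\le\Gamma\|g(\lambda)\|_\sharp\qquad\text{for all }g\in\mathcal T,\tag{3}$$
where $g(\lambda)=(g(\lambda_i))_i$. If $K\ge\mathcal C\log(2D\Gamma)$ and $N\ge\mathcal Cp\chi^2\Gamma^{\mathcal C}D^{\gamma(2\epsilon)+\zeta}\log n$, then the Hausdorff error is at most $\epsilon$ with probability at least $0.95$.

Different choices of seminorm give the following theorem.

**Theorem 1.** Under Assumption 1, the estimator is $\epsilon$-accurate in $d_{\rm H}$ in each of the following cases. In (a)–(c), let $K\ge\mathcal C\log n$, with $\mathcal C\log(2D)$ instead in (a).

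(a) There is a positive readout of load $D$, and $N\ge\mathcal Cp\chi^2D^{\gamma(2\epsilon)+\zeta}\log n$.

(b) $B$ and $C$ follow the random model and are known, and $N\ge\mathcal Cp\,\kappa^{\gamma(2\epsilon)/2+\zeta}\log^{\mathcal C}n$.

(c) $B$ and $C$ follow the random model and are unknown, and $N\ge\mathcal Cp\max\{n/m,n/p\}^{\gamma(2\epsilon)/2+\zeta}\log^{\mathcal C}n$.

(d) $B$ and $C$ are unknown. They are obtained from arbitrary matrices with entries in $[-1/2,1/2]$ by adding i.i.d. uniform variables on $[-\sigma,\sigma]$, where $0<\sigma\le1/2$. Moreover, $N\ge(n/\sigma)^{\mathcal C}$ and $K\ge\mathcal C\log(n/\sigma)$.

**Remark 2.** For $p=1$, one trajectory of bounded power can replace the $N$ trajectories. Take $K$ even and apply the impulse $(-1)^j$ at time $jK$ for $0\le j<N$. The average of $(-1)^jy_{jK+s+1}$ has noise variance $1/N$ per entry and mean $\sum_i\omega_iR_i\lambda_i^s$, where
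$$\omega_i=\frac1N\sum_{j<N}\sum_{l=0}^j(-\lambda_i^K)^l\in[1/2,1].$$
The proof of Theorem 1 then applies to the vectors $(\omega_ig(\lambda_i))_i$, with $\Gamma$ doubled.

### C. Estimation in the Matching Distance

A uniform readout allows poles to be counted as well as detected, so each of the $n$ poles can be given its own estimate.

**Theorem 2.** Under Assumption 1, suppose that $B$ and $C$ are known and have a uniform readout of load $D$. If
$$K\ge\mathcal C\log(2D),\qquad N\ge\mathcal Cp\chi^2D^{\gamma(\epsilon)+\zeta}\log n,$$
then there is an estimator that is $\epsilon$-accurate in $d_{\rm M}$. It solves polynomially many linear programs of polynomial size.

## III. Fundamental Limit for Arbitrary Estimators

To prove that these exponents cannot be improved, we move one pole inside a gap of the spectrum and hide the move by slightly displacing all the others. The next lemma gives the displacement for a continuum of poles. Here $\beta$ measures how much displacement is available.

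**Lemma 3.** Let $0<r<1$. There are $r<r_0<r_1<\rho<1$, depending only on $r$ and $\zeta$, such that the following holds with $E=[-\rho,-r_1]\cup[r_1,\rho]$. For all $\beta\ge1$ and $t_0,t_1\in[-r_0,r_0]$, there is a real function $\varphi$ on $E$ with $|\varphi|\le\mathcal C\beta$ and
$$\sum_{s\ge1}\Big|t_1^s-t_0^s-\int_Esx^{s-1}\varphi(x)\,dx\Big|\le\mathcal C\beta^{-(\gamma(r)-\zeta)/2}.\tag{4}$$

Up to logarithms, we show that any $n$ residues can supply $\beta\approx\kappa$. In the random model, where the poles must be chosen independently of the residues, they can still supply $\beta\approx\sqrt\kappa$.

**Theorem 3.** Let Assumption 1 hold, let $B$ and $C$ be known, and let $K$ be arbitrary. Every $\epsilon$-accurate method satisfies
$$N\ge\frac{\kappa^{\,\xi-\zeta}}{\mathcal C\,pm\log^{\mathcal C}n},$$
where

(a) $\xi=\gamma(\epsilon)$ for $d_{\rm M}$ and any fixed $B$, $C$;

(b) $\xi=\gamma(2\epsilon)$ for $d_{\rm H}$ and any fixed $B$, $C$;

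(c) $\xi=\gamma(2\epsilon)/2$ for $d_{\rm H}$ in the random model.

## IV. Analysis of Sample Complexity

Let $N^\star$ be the least $N$ for which an $\epsilon$-accurate method exists with some $K$. Since $\zeta$ is arbitrary, Theorems 1–3 give the following.

**Corollary 1.** Let $n\to\infty$ with $pm=n^{o(1)}$.

(I) For $d_{\rm M}$, the minimum of $N^\star$ over $B$, $C$ is $\kappa^{\gamma(\epsilon)+o(1)}$.

(II) For $d_{\rm H}$, the minimum of $N^\star$ over $B$, $C$ is $\kappa^{\gamma(2\epsilon)+o(1)}$.

(III) For $d_{\rm H}$ in the random model, $N^\star=\kappa^{\gamma(2\epsilon)/2+o(1)}$, whether or not $B$ and $C$ are known.

The decoupled system attains the exponents in (I) and (II).

| $\epsilon$ | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|
| Exponent in (I) | 13.76 | 5.96 | 3.39 | 2.13 |
| Exponent in (II) | 5.96 | 2.13 | 0.91 | 0.33 |
| Exponent in (III) | 2.98 | 1.06 | 0.45 | 0.16 |

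The exponent in (III) is smaller than that in (II) because the worst poles in (II) may depend on $B$ and $C$. For general $p$, $m$ and known $B$, $C$, the upper and lower bounds differ by a factor of at most $\mathcal Cp^2m\,\kappa^{2\zeta}\log^{\mathcal C}n$.

**Remark 3.** The Cramér–Rao bound of [1] applies to all these systems, so unbiasedness costs a superpolynomial factor. In fact, the Fisher information matrix has rank at most $pmK$. For large $\kappa/\log n$, our estimators therefore succeed in experiments where this matrix is singular.

**Remark 4.** Since $\gamma(r)\to\infty$ as $r\to0$, Theorem 3 also shows where superpolynomial growth begins. For fixed $p$ and $m$, if the required accuracy tends to zero with $n$, however slowly, every estimator needs superpolynomially many trajectories.

## V. Conclusion

At fixed accuracy, the real spectrum of a system with positive or random residues can be identified from polynomially many short trajectories, and the optimal exponents have a closed form. The constants have not been optimized, so these results describe growth rates rather than practical sample sizes. It remains open to remove the factor $p^2m$ between the bounds, to find the sharp dependence on large $p$ and $m$ when $B$ and $C$ are unknown, and to treat complex poles.

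## Appendix

### A. Preliminaries

We use the following known facts.

**(F1) Reweighting** [14]. Let $a_1,\dots,a_n\in\mathbb R^d$ and $\alpha>0$. There are weights $w_j\in[0,1]$, at most $d/\alpha$ of them different from $1$, such that $w_j^2a_j^\top\Sigma^\dagger a_j\le\alpha$ for all $j$, where $\Sigma=\sum_jw_j^2a_ja_j^\top$.

**(F2) Matrix Chernoff bounds** [15]. Let $M$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\alpha$. If $\mathbb EM\succeq\mu I$ and $0<u<1$, then $M\succeq(1-u)\mu I$ except with probability $de^{-u^2\mu/(2\alpha)}$. If $\mathbb EM\preceq\mu I$, then $M\preceq2\mu I$ except with probability $de^{-\mu/(3\alpha)}$.

**(F3) Matrix Bernstein bound** [15]. Let $Y$ be a sum of independent centered $m\times p$ matrices of norm at most $a$. If $\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\le b^2$, then
$$\mathbb P(\|Y\|\ge u)\le(m+p)\exp\big(-u^2/(2b^2+2au/3)\big).$$

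**(F4) Anti-concentration** [16]. If $Q\ne0$ is a polynomial of degree at most two in a vector uniformly distributed on a convex body, then $\mathbb P(|Q|\le t\sqrt{\mathbb EQ^2})\le\mathcal C\sqrt t$.

**(F5) Gaussian integration by parts** [17, Section 1.3]. Let $\delta\sim\mathcal N(0,\sigma^2I)$, and let $V$ be a smooth vector field with $V$ and $\nabla V$ bounded. Put $\Xi=\delta^\top V/\sigma^2-{\rm div}\,V$. Then $\mathbb E[V^\top\nabla F]=\mathbb E[F\,\Xi]$ for every smooth $F$ with $F$ and $\nabla F$ bounded, and
$$\mathbb E\,\Xi^2\le\mathbb E\|V\|^2/\sigma^2+\mathbb E\|\nabla V\|_{\rm F}^2 .$$

### B. Proof of Lemma 1

Choose $\eta<r/5$ so small that $r'=(r-4\eta)/(1+\eta)$ satisfies $\gamma(r')\le\gamma(r)+\zeta$. Put
$$a=\max\Big\{-1,\frac{x-r+3\eta}{1+\eta}\Big\},\qquad b=\min\Big\{1,\frac{x+r-3\eta}{1+\eta}\Big\},\qquad Z(u)=\frac{u-a}{1-au}\cdot\frac{b-u}{1-bu}.$$
Each factor of $Z$ is an automorphism of the unit disk or the constant $1$, and at most one is constant. Hence $|Z|<1$ in the open disk. Define $\tau$ by $e^{\tau\arctan r'}=6\sqrt D$, and let
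$$F(z)=\cosh\Big(\tau\arctan\sqrt{Z(z/(1+\eta))}\Big).$$
This expression is even in the square root. So $F$ is analytic for $|z|<1+\eta$ and real on the real axis. Since $|{\rm Re}\arctan w|\le\pi/4$ for $|w|<1$, we have $|F|\le e^{\pi\tau/4}$.

Let $t\in[-1,1]$ and $u=t/(1+\eta)$. If $|t-x|\ge r-3\eta$, then $Z(u)\in(-1,0]$. The argument of $\cosh$ is then imaginary, so $|F(t)|\le1$.

If $|t-x|\le\eta$, then $a\le\max\{-1,u-r'\}$ and $b\ge\min\{1,u+r'\}$. The first factor of $Z(u)$ decreases in $a$ and the second increases in $b$. When both points $u\pm r'$ lie in $[-1,1]$, this gives
$$Z(u)\ge\frac{r'^2}{(1-u^2)^2-r'^2u^2}\ge r'^2 .$$
Otherwise exactly one of them lies outside, and $r'\le4/5$ gives
$$Z(u)\ge\frac{r'}{1-u^2+r'|u|}\ge\frac{r'}{1+r'^2/4}\ge r'^2 .$$
In both cases $F(t)\ge\cosh(\tau\arctan r')\ge3\sqrt D$.

By Cauchy's estimates, a Taylor polynomial $\widetilde F$ of degree at most $\mathcal C\log D$ is within $1$ of $F$ on the closed unit disk. Then $f_x=\widetilde F^2/(4D)$ satisfies the three pointwise bounds, and
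$$\|f_x\|_{\mathbb D}\le e^{\pi\tau/2}/D\le\mathcal CD^{\gamma(r')/2}.\qquad\blacksquare$$

### C. Proof of Lemma 2

We have $S\le\mathcal C\log(2\Gamma)$ and $\|q_y\|_{\mathbb D}\le2^S$. By (2) and a union bound, with probability at least $0.95$ we have $\|\widehat Y(g)-Y(g)\|_*\le\theta/2$ for all $g\in\mathcal T$. Assume this event.

On $[-1,1]$, the polynomial $q_y$ is nonnegative. It is at least $3/4$ within distance $S^{-1/2}$ of $y$, and at most $e^{-S\eta^2/4}\le\theta/(4\Gamma)$ beyond distance $\eta$. Therefore
$$f_x\le\frac1{2D}+\frac43\sum_{y\in\mathcal Y_x}f_xq_y\quad\text{on }[-1,1].$$
Put $F_x=\|f_x(\lambda)\|_\sharp$, and let $T_x$ be the maximum in Step 3. The last display gives $F_x\le\frac12+\frac83\sqrt S\max_y\|(f_xq_y)(\lambda)\|_\sharp$. By (3),
$$T_x\ge3\theta(F_x-1/2)-\theta/2=\theta(3F_x-2).\tag{5}$$

If a pole is within $\eta$ of $x$, then $F_x\ge1$, so $y(x)$ is kept. Hence every pole is within $2\epsilon-2\eta$ of a kept point, and so within $\epsilon$ of an output point.

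Conversely, suppose that $y(x)$ is kept and no pole is within $\eta$ of it. By (3),
$$\theta\le T_x\le\theta F_x/4+\theta/2 .$$
This forces $F_x\ge2$, whereas its combination with (5) forces $F_x<1$. So every kept point is within $\eta$ of a pole, and every output point is within $\epsilon$ of a pole. $\blacksquare$

### D. Proof of Theorem 1

**Case (a).** Take $\|Y\|_*=\max_j|\langle X_j,Y\rangle|$ and $\|g\|_\sharp=\max_j\sum_ia_{ji}|g_i|$. The test polynomials are nonnegative on $[-1,1]$, so (3) holds with $\Gamma=1$.

**Cases (b) and (c).** Put $d=pm$ and $\mu=\min\{m,p\}$. Fix a nonzero $g\in\mathbb R^n$, and let $Y=\sum_ig_iR_i$. Let $i_0$ maximize $|g_i|$, and let $0<t<1$. Except with probability $\mathcal C\sqrt t+\mathcal Cne^{-1/(\mathcal Ct)}$, the following three estimates hold.

1. $t\sqrt d\|g\|\le\|Y\|_{\rm F}\le\sqrt d\|g\|/t$ and $\|R_{i_0}\|_{\rm F}\ge t\sqrt d$. Each entry of $Y$ has second moment $\|g\|^2/9$. By (F4) and Markov's inequality, at least half of the entries exceed $\sqrt2\,t\|g\|$ in absolute value. The same argument applies to $R_{i_0}$. The upper bound is Markov's inequality.

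2. $\big|\langle R_j,Y\rangle-g_j\|R_j\|_{\rm F}^2\big|\le\sqrt d\|g\|/t$ for all $j$. Given $(b_j,c_j)$, the variables $\langle R_j,R_i\rangle=(c_j^\top c_i)(b_j^\top b_i)$, $i\ne j$, are independent and centered. As products of sub-Gaussian variables, they have sub-exponential norm at most $\mathcal C\sqrt d$. The scalar Bernstein inequality gives the claim.

3. $\|Y\|\le\big(\sqrt d\|g\|_{\max}+\sqrt{\max\{m,p\}}\|g\|\big)/t$, by (F3).

Write $U=\max_j|\langle R_j,Y\rangle|/d$. The first two estimates give
$$t^2\|g\|_{\max}-\frac{\|g\|}{t\sqrt d}\le U\le\|g\|_{\max}+\frac{\|g\|}{t\sqrt d}.$$
For (b), take
$$\|Y\|_*=\max\{U,\|Y\|_{\rm F}/d\},\qquad\|g\|_\sharp=\|g\|_{\max}+\|g\|/\sqrt d,\qquad D=1+\sqrt\kappa .$$
For (c), take
$$\|Y\|_*=\|Y\|/\sqrt d,\qquad\|g\|_\sharp=\|g\|_{\max}+\|g\|/\sqrt\mu,\qquad D=1+\sqrt{n/\mu},$$
and note that $\|Y\|_*\ge\max\{U,\|Y\|_{\rm F}/\sqrt{d\mu}\}$.

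In both cases $\chi=1$ and $\|Y\|_*\le\|g\|_\sharp/t$. The second term of $\|g\|_\sharp$ is at most $\|Y\|_*/t$, and hence the first is at most $2\|Y\|_*/t^4$. So (3) holds for this $g$ with $\Gamma=3t^{-4}$.

Take $t=1/(\mathcal C_0\log n)$ with $\mathcal C_0$ large. Since $|\mathcal T|\le\mathcal C\sqrt{\log(1/t)}$, condition (3) holds on all of $\mathcal T$ with probability at least $0.95$. Lemma 2 now applies.

**Case (d).** Take $\|Y\|_*=|Y_{11}|$, $\|g\|_\sharp=\|g\|_{\max}$ and $D=1$. Clearly $|Y_{11}|\le n\|g\|_{\max}$. The terms of $Y_{11}$ that are bilinear in the perturbations are orthogonal to the others, so $\mathbb EY_{11}^2\ge\sigma^4\|g\|^2/9$. By (F4), condition (3) holds for a given $g$ with $\Gamma=n/(t\sigma^2)$, except with probability $\mathcal C\sqrt t$. Take $t=\sigma/(\mathcal C_0n)$ and conclude as above. $\blacksquare$

### E. Proof of Theorem 2

Treat each class $I_j=\{i:a_{ji}=1\}$ separately. Take $\eta$ and $f_x$ from Lemma 1, with $r=\epsilon$ and $2D/\eta$ in place of $D$. Let $\mathcal X$ be an $\eta$-net of $[-1,1]$ with at most $2/\eta$ points, and put $G_x(z)=\int_0^zf_x$.

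By (2), with probability at least $0.9$, every number $\langle X_j,\widehat Y(G_x)\rangle$ with $x\in\mathcal X$ is within $\eta/8$ of $\sum_{i\in I_j}G_x(\lambda_i)$. Assume this event.

Take a grid in $[-1,1]$ whose mesh $h_0\le\eta$ satisfies $Dh_0\max_x\|f_x\|_{\mathbb D}\le\eta/8$. Its size can be taken polynomial in $D$. Call a nonnegative measure $\mu$ on the grid *feasible* if it has mass $|I_j|$ and
$$\Big|\int G_x\,d\mu-\langle X_j,\widehat Y(G_x)\rangle\Big|\le\eta/4\qquad\text{for all }x\in\mathcal X .$$
The true poles of the class, rounded to the grid, form a feasible measure.

For $1\le i\le|I_j|$, let $t_i^-$ be the least grid point $t$ such that some feasible $\mu$ has $\mu[-1,t]\ge i$. Let $t_i^+$ be the largest grid point $t$ such that some feasible $\mu'$ has $\mu'[-1,t)\le i-1$. Both are found by linear programming. The $i$-th smallest rounded pole lies in $[t_i^-,t_i^+]$, and we output the midpoint of this interval.

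We claim that $t_i^+-t_i^-\le2\epsilon-2\eta$. Otherwise, some $x\in\mathcal X$ has its $(\epsilon-3\eta)$-neighborhood inside $(t_i^-,t_i^+)$. Let $F$ and $F'$ be the distribution functions of the two measures $\mu$ and $\mu'$. Then $F-F'\ge1$ on this neighborhood, and $|F-F'|\le D$ everywhere. Integration by parts gives
$$\int G_x\,d(\mu'-\mu)=\int_{-1}^1f_x\,(F-F')\,dt\ge2\eta-2D\cdot\frac{\eta}{2D}=\eta .$$
Feasibility bounds the left side by $\eta/2$, which is a contradiction.

Each estimate is therefore within $\epsilon-\eta+h_0\le\epsilon$ of its pole. Merging the classes gives a bijection with error at most $\epsilon$. On the real line, the sorted matching is at least as good. $\blacksquare$

### F. Proof of Lemma 3

Choose $r<r_0<r_1<\rho<1$ so that $a=r_1/\rho$ satisfies $\gamma(a)\ge\gamma(r)-\zeta$. On the slit disk $\Omega=\{|z|<\rho\}\setminus E$, the function
$$Z(z)=\frac{a^2-(z/\rho)^2}{1-a^2(z/\rho)^2}$$
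takes values in the unit disk and avoids $(-1,0]$. So $\Phi=\arctan\sqrt Z$, with the principal root, is analytic in $\Omega$ and satisfies $0\le{\rm Re}\,\Phi\le\pi/4$. Away from $\pm\rho$, it has continuous one-sided boundary values. Their real part is $0$ on the slits and $\pi/4$ on the circle. For real $|t|\le r_0$, we have $0<\Phi(t)\le\arctan a$.

Define $\tau$ by $e^{\tau\arctan a}=\beta$. For a real polynomial $f$ and real $|t|\le r_0$, Cauchy's formula for the bounded function $fe^{-\tau\Phi}$ gives
$$f(t)=\frac{e^{\tau\Phi(t)}}{2\pi\mathrm i}\oint_{\partial\Omega}\frac{f(z)e^{-\tau\Phi(z)}}{z-t}\,dz .$$
On the boundary, $|z-t|\ge r_1-r_0$. Integrate over $t$ from $t_0$ to $t_1$ and take real parts. The slits contribute $\int_Ef\varphi$, where $\varphi$ does not depend on $f$ and $|\varphi|\le\mathcal C\beta$. The circle contributes at most
$$\mathcal C\beta e^{-\pi\tau/4}\max_{|z|=\rho}|f|=\mathcal C\beta^{-\gamma(a)/2}\max_{|z|=\rho}|f| .$$
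Taking $f(z)=sz^{s-1}$ and summing over $s$ proves (4). $\blacksquare$

### G. Proof of Theorem 3

Apply Lemma 3 with $r=\epsilon$ and $(t_0,t_1)=(-r_0,r_0)$ in case (a). Use $r=2\epsilon$ and $(t_0,t_1)=(0,r_0)$ in cases (b) and (c). Choose $k=\lceil\mathcal C\log n\rceil$ so that $2n\sum_{s>k}\rho^s\le n^{-\gamma(r)/2}$. With a large constant $\mathcal C_1$, put
$$\beta=\frac{\kappa}{\mathcal C_1k^5}\ \text{ in (a) and (b)},\qquad\beta=\frac{\sqrt\kappa}{\mathcal C_1k^5}\ \text{ in (c)}.$$
If $\beta<1$, the theorem follows from $N\ge1$. So assume $\beta\ge1$, which implies $\kappa\ge\mathcal C_1k^5$. Put $\alpha=5/\kappa$.

**Step 1: Splitting the residues.** We construct an index $*$, weights $w_j\in[0,1]$ with $w_*=1$, vectors $\nu_j$ in a Euclidean space $\mathcal V$, a linear map $W$, and labels $l(j)\in\{1,\dots,2k\}$ for $j\ne*$, such that
$$w_jR_j=W\nu_j,\qquad\|\nu_j\|^2\le\alpha,\qquad\sum_{j\ne*}\nu_j\nu_j^\top\preceq I,\qquad M_l\triangleq\sum_{l(j)=l}\nu_j\nu_j^\top\succeq\frac I{8k}.\tag{6}$$

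For fixed $B$ and $C$, apply (F1) to the vectors ${\rm vec}\,R_j$. At most $n/5$ weights differ from $1$, so we can choose $*$ with $w_*=1$. Let $\mathcal V$ be the range of $\Sigma$, and put $\nu_j=w_j(\Sigma^\dagger)^{1/2}{\rm vec}\,R_j$. Then $\sum_j\nu_j\nu_j^\top=I$ on $\mathcal V$. Independent uniform labels give $\mathbb EM_l\succeq(1-\alpha)I/(2k)\succeq I/(4k)$. By (F2), some labeling satisfies (6).

In the random model, take $*=1$, $w_j=1$ and $\nu_j=3\,{\rm vec}\,R_j/\sqrt{2n}$. Fix labels whose groups are as equal as possible. Then $\mathbb E\nu_j\nu_j^\top=I/(2n)$ and $\mathbb EM_l\succeq I/(5k)$. By (F2), (6) holds with probability at least $0.99$.

**Step 2: A family of pole vectors.** Let $x_1,\dots,x_{2k}$ consist of the $k$ Chebyshev nodes of each interval of $E$. Let $L_l$ be the Lagrange polynomial of $x_l$ on its own interval, extended by zero to the other. Discrete orthogonality of the Chebyshev polynomials gives $|L_l|\le2$. Markov's polynomial inequality then gives
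$$|L_l'|\le\Lambda\triangleq4k^2/(\rho-r_1).$$
Every node is at least $1/\Lambda$ from the endpoints of $E$.

Put $h=1/(16k\Lambda)$. Choose a smooth function $\psi$ with $\psi(u)=u$ on $[-h,h]$, $|\psi|\le2h$ and $0<\psi'\le1$. For $\delta\in\mathbb R^{n-1}$, define $\lambda(t,\delta)$ by
$$\lambda_*=t,\qquad\lambda_j=x_{l(j)}+w_j\psi(\delta_j)\in E\quad(j\ne*).$$
Define $\Psi(\delta)$ and $e$ in $\mathcal V^{2k}$ by
$$\Psi_l(\delta)=\sum_{j\ne*}\nu_j\int_0^{\delta_j}L_l\big(x_{l(j)}+w_j\psi(u)\big)\,du,\qquad e_l=-\nu_*\int_EL_l\,\varphi .$$
Note that $\|e\|\le\mathcal C\beta\sqrt{k\alpha}$. Suppose that
$$\|\delta\|_{\max}\le h,\qquad\|\delta'\|_{\max}\le h,\qquad\Psi(\delta')=\Psi(\delta)+e .\tag{7}$$
For $1\le s\le k$, we have $sx^{s-1}=\sum_lsx_l^{s-1}L_l(x)$ on $E$. Hence
$$\sum_{j\ne*}R_j\big(\lambda_j^s-x_{l(j)}^s\big)=W\sum_lsx_l^{s-1}\Psi_l(\delta),$$
and likewise for $\delta'$. The Markov parameters $H_s$ of $\lambda(t_0,\delta)$ and $H'_s$ of $\lambda(t_1,\delta')$ therefore satisfy
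$$H_s'-H_s=R_*\Big(t_1^s-t_0^s-\int_Esx^{s-1}\varphi\Big),\qquad1\le s\le k .$$
Also $H_0'=H_0$, and $\|H'_s-H_s\|\le2n\sqrt{pm}\,\rho^s$ for $s>k$. By (4) and $\beta\le n$,
$$\sum_{s\ge0}\|H_s'-H_s\|\le\Delta\triangleq\mathcal C\sqrt{pm}\,\beta^{-(\gamma(r)-\zeta)/2}.$$

By Young's convolution inequality, any input of energy at most $1$ produces noiseless outputs at distance at most $\Delta$. The chain rule bounds the Kullback–Leibler divergence between the two data laws by $N\Delta^2/2$, also under feedback. By Pinsker's inequality, (7) implies that their total variation distance satisfies
$${\rm TV}\le\sqrt N\Delta/2 .\tag{8}$$
It remains to show that $\sqrt N\Delta\ge1$, which gives the theorem after substituting $\beta$.

**Step 3: A vector field that translates $\Psi$.** Let $J(\delta)$ be the Jacobian of $\Psi$, and put $J_0=J(0)$. Since $J_0J_0^\top={\rm diag}(M_l)$, the right inverse $P=J_0^\top(J_0J_0^\top)^{-1}$ acts by $(Pz)_j=\nu_j^\top M_{l(j)}^{-1}z_{l(j)}$. By (6),
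$$\|P\|\le\sqrt{8k},\qquad\|Pz\|_{\max}\le8k\sqrt\alpha\|z\| .$$
Each of the $2k$ block rows of $J-J_0$ has norm at most $2h\Lambda$, again by (6). Hence
$$\|JP-I\|\le2h\Lambda\sqrt{2k}\sqrt{8k}=1/2$$
everywhere. The field $V=P(JP)^{-1}e$ therefore satisfies
$$JV=e,\qquad\|V\|\le2\sqrt{8k}\|e\|,\qquad\|V\|_{\max}\le16k\sqrt\alpha\|e\| .\tag{9}$$
The $j$-th column of $J$ depends only on $\delta_j$, so $\partial_jV=-P(JP)^{-1}(\partial_j^2\Psi)V_j$. Since $\|\partial_j^2\Psi\|\le\sqrt{2k}\Lambda$,
$$\|\nabla V\|_{\rm F}\le8k\Lambda\|V\|\le\|V\|/h .\tag{10}$$

**Step 4: Cases (a) and (b).** Take $\delta=0$, and let $\delta'$ be its image under the time-one flow of $V$. By (9), $\Psi(\delta')=\Psi(0)+e$, and
$$\|\delta'\|_{\max}\le\mathcal Ck^{3/2}\beta/\kappa\le h$$
for large $\mathcal C_1$. So (7) holds.

In case (a), each pole $j\ne*$ stays in its interval of $E$. Pole $*$ thus has the same rank in both vectors, and $d_{\rm M}\ge2r_0>2\epsilon$. In case (b), one spectrum contains $0$ and the other avoids $(-r_0,r_0)$, so $d_{\rm H}\ge r_0>2\epsilon$.

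An arbitrarily small perturbation makes the poles distinct. It preserves these strict inequalities and changes the first $K$ Markov parameters arbitrarily little. An $\epsilon$-accurate method forces ${\rm TV}\ge0.8$, so (8) gives $\sqrt N\Delta\ge1$.

**Step 5: Case (c).** Let $\delta\sim\mathcal N(0,\sigma^2I)$ be independent of $B$ and $C$. Choose $\sigma=h/\sqrt{\mathcal C\log n}$ so that $\|\delta\|_{\max}\le h$ with probability at least $0.99$. The poles $\lambda(t,\delta)$ are almost surely distinct, and they are independent of $B$ and $C$.

Condition on $B$ and $C$ satisfying (6). For smooth $F:\mathcal V^{2k}\to[0,1]$ with bounded gradient, (F5) and $JV=e$ give
$$\frac d{du}\mathbb EF(\Psi(\delta)+ue)=\mathbb E\big[F(\Psi(\delta)+ue)\,\Xi\big].$$
By (9) and (10), the total variation distance between $\Psi(\delta)$ and $\Psi(\delta)+e$ is therefore at most
$$\mathbb E|\Xi|\le8\sqrt k\|e\|/\sigma\le\mathcal Ck^{9/2}\beta/\sqrt\kappa\le0.01 .$$
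We can thus couple $\delta$ with a vector $\delta'$ of the same law so that (7) holds with probability at least $0.97$.

Now average over $B$ and $C$. By (8), the joint laws of $(B,C,\text{data})$ under $\lambda(t_0,\delta)$ and $\lambda(t_1,\delta')$ are at total variation distance at most $0.04+\sqrt N\Delta/2$. An $\epsilon$-accurate estimate has a point within $\epsilon$ of $0$ with probability at least $0.9$ under the first law, and at most $0.1$ under the second. Hence $\sqrt N\Delta\ge1$. $\blacksquare$
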